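# Exactly Optimal Bayesian Prediction Has Logarithmic or Nearly Linear Regret When Overlap Divergences Are Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a class of i.i.d. experts can be if one Bayesian strategy is minimax optimal under logarithmic loss at every horizon, that is, agrees with normalized maximum likelihood on every sequence. We assume that the divergence between any two experts is finite on the set where both are positive. We make no assumption on dimension, smoothness or supports. We prove that either the minimax regret is $(k/2+o(1))\log n$ for an integer $k$, or, for every $\alpha<1$, it is at least $n^\alpha$ for infinitely many $n$. Both cases occur. The same dichotomy holds when sequential normalized maximum likelihood is exchangeable, provided that the maximized likelihood is continuous in the data and the closure of the model satisfies the divergence condition.

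**Index Terms.** Online Learning, Logarithmic Loss, Normalized Maximum Likelihood, Exchangeability, Nonparametric Models, Lower Bounds

## I. Introduction

A forecaster who assigns densities to a sequence of outcomes under logarithmic loss minimizes the worst-case regret by using normalized maximum likelihood (NML) [13]. This strategy usually changes with the length of the game. For a few models it does not, and a single prior gives the optimal prediction at every horizon.

Hedayati and Bartlett [11] proved that sequential NML (SNML) is optimal exactly when it is exchangeable. For parametric models with an asymptotically normal maximum likelihood estimator, they showed that this is also equivalent to the optimality of a Bayesian strategy. They left open which non-regular and nonparametric models have these properties.

The minimax regret $R_n$ of a nonparametric model typically grows like $n^\alpha$ with $0<\alpha<1$ [5, 7]. In this paper we show that, under one integrability condition, none of these rates is compatible with an exactly optimal prior. If such a prior exists and $R_n$ is not $O(\log n)$, then
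$$R_n\ge n^{1-o(1)}\quad\text{for infinitely many } n .$$
In the logarithmic case the coefficient of $\log n$ is a multiple of $1/2$. The condition is that two experts have infinite divergence only when one vanishes where the other does not. It holds, for example, for the uniform distributions on any class of sets. Under the additional assumptions of Theorem III.2, the same lower bound applies to exchangeable SNML.

Laplace's method is not available in this generality. We first show that an optimal prior makes the model, near a suitable point, a finite-dimensional exponential family truncated to a lattice of sets. That lattice could still be infinite-dimensional. The main step is a differential inequality showing that its contribution to the regret per round, once polynomially small, is $O(1/n)$.

The closest earlier results concern finite-dimensional models. Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski [3] classified the one-dimensional exponential families with exchangeable SNML. Harremoës [10] related optimality in exponential families of any finite dimension to exact saddlepoint approximations. Our starting identity (1) appears in both papers. Lemma III.4 extends to general models the unbiasedness of the posterior noted in [10], and we borrow the term *reproductive* from Barndorff-Nielsen and Blæsild [1]. The lattice argument has a discrete analogue in Stanley's observation that a finitary distributive lattice is determined by its cover function [14, chap. 3]. Weaker requirements than ours are met more widely: NML can often be written as a mixture with signed, horizon-dependent weights [2], and modified Jeffreys mixtures are asymptotically minimax in smooth families [15].

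## II. Definitions and Notation

Outcomes lie in a Polish space $\mathcal X$ with a $\sigma$-finite Borel measure $\lambda$. Densities are taken with respect to $\lambda$, and convergence of densities is in $L^1(\lambda)$. We write $D(p\|q)$ for the Kullback–Leibler divergence and $K_q=\{q>0\}$ for the support of $q$.

**Definition 1** (Model). *A model is a jointly measurable family of densities $p_\theta:\mathcal X\to[0,\infty)$, indexed by a measurable space $\Theta$. For a sequence $x^n$, put $p_\theta(x^n)=\prod_i p_\theta(x_i)$ and $M(x^n)=\sup_\theta p_\theta(x^n)$.*

We fix an initial sequence $z$ of length $m\ge0$ with $M(z)>0$. We assume that $y^j\mapsto M(zy^j)$ is finite, measurable and integrable for each $j$.

**Definition 2** (NML). *The minimax conditional regret at horizon $n$ is*
$$R_n=\log\int M(zy^{n-m})\,d\lambda^{n-m}(y^{n-m}).$$
*It is attained by NML, which assigns the density $e^{-R_n}M(zy^{n-m})$ to $y^{n-m}$.*

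**Definition 3** (SNML). *After a history $w$, SNML predicts with the density proportional to $y\mapsto M(wy)$. It is exchangeable if its joint densities given $z$ are invariant under permutations.*

**Definition 4** (Optimal Prior). *A $\sigma$-finite measure $\pi$ on $\Theta$ with $0<\int p_\theta(z)\,d\pi<\infty$ is optimal if $\int p_\theta(zy^{n-m})\,d\pi\big/\int p_\theta(z)\,d\pi$ equals the NML density for every $n>m$ and every $y^{n-m}$.*

**Definition 5** (Finite Overlap Divergences). *A family of densities has finite overlap divergences if, for any two members $p$ and $q$,*
$$\int_{K_q}p\log^+(p/q)\,d\lambda<\infty .$$

This holds if each density is bounded above and away from zero on its own support, with no uniformity required. It also holds for regular exponential families and their truncations to arbitrary sets.

We use the following published results.

- SNML is exchangeable if and only if it equals NML at every horizon [11, Theorem III.1].
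- (Bishop–Phelps [4].) In a closed convex subset of a real Banach space, the points that maximize some nonzero continuous linear functional are dense in the boundary.
- (Lusternik–Schnirelmann [12].) If $j$ closed sets cover the sphere $S^{j-1}$, one of them contains an antipodal pair.
- (Continuity theorem [9, XIII.1].) If the Laplace transforms of measures on $[0,\infty)$ converge on $(0,\infty)$ to that of a measure, then the distribution functions converge at its continuity points.

## III. Main Results

We state the lower bound first for Bayesian strategies and then for SNML. Subsections A to E prove the first theorem, and Subsection F deduces the second.

**Theorem III.1.** *Suppose that a model has finite overlap divergences and an optimal prior. Then one of the following holds.*

*(a) There is an integer $k\ge0$ such that $n(R_n-R_{n-1})\to k/2$. In particular, $R_n=(k/2+o(1))\log n$.*

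*(b) For every $\alpha<1$, we have $R_n\ge n^\alpha$ for infinitely many $n$.*

**Theorem III.2.** *Let $\lambda$ be locally finite with full support, and let each function $y^j\mapsto M(zy^j)$ be continuous. Suppose that the $L^1$ closure of the model has finite overlap divergences. If SNML is exchangeable, then (a) or (b) holds.*

The assumptions on $\lambda$ and $M$ are automatic for a countable alphabet with counting measure.

From now on suppose that (b) fails, so that $R_n=O(n^{1-\eta})$ for some $\eta\in(0,1)$.

### A. The posterior distributions

Optimality says that, for every sequence $w$ of length $n$ that extends $z$,
$$\int p_\theta(w)\,d\pi=C_nM(w),\qquad \log C_n=\text{const}-R_n. \tag{1}$$
After appending one outcome to $z$, keeping $M(z)>0$, we may assume that $m\ge1$ and that (1) holds for all $n\ge m$. We discard the experts with $p_\theta(z)=0$.

Call $w$ *admissible* if $M(w)>0$ and some permutation of $w$ begins with $z$. For such a sequence, of length $n$, put
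$$L_w(\theta)=\frac1n\log\frac{M(w)}{p_\theta(w)}\in[0,\infty].$$
The $j$-fold repetition $w^{(j)}$ has $M(w^{(j)})=M(w)^j$, so $\int e^{-jnL_w}d\pi=C_{jn}$ for all $j$. Comparing two sequences at the common multiples of their lengths, uniqueness in the Hausdorff moment problem shows that the image of $\pi$ under $L_w$, restricted to $[0,\infty)$, is the same measure $V$ for all admissible $w$.

For real $t\ge m$ set $C_t=\int e^{-ts}\,dV(s)$. For $t\ge t_0:=m+1$ set
$$a_t=-\frac{d}{dt}\log C_t,\qquad r_t=\frac{C_{t-1}}{C_t}.$$
Since $a_t$ is nonincreasing, for large $t$ and $n$ we have
$$a_t\le\log r_t\le a_{t-1},\qquad \log r_n=R_n-R_{n-1},\qquad a_t=O(t^{-\eta}). \tag{2}$$

**Lemma III.3.** *For every density $p$ and every $s$, we have $\pi\{\theta:D(p\|p_\theta)\le s\}\le V[0,s]$. Hence $\int e^{-tD(p\|p_\theta)}d\pi\le C_t$.*

*Proof.* Let $Y_1,Y_2,\dots$ be i.i.d. with density $p$. Integrating (1) gives
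$$E\big[M(zY^j)/p(Y^j)\big]\le M(z)C_m/C_{m+j}=e^{o(j)} .$$
By the Borel–Cantelli lemma, $\limsup j^{-1}\log(M(zY^j)/p(Y^j))\le0$ almost surely. We may assume that the set in the statement has positive measure. The strong law and Fubini's theorem then give a realization for which $\limsup_j L_{zY^j}(\theta)\le s$ for almost every $\theta$ in that set. By Fatou's lemma its measure is at most $V[0,s+\epsilon]$, for every $\epsilon>0$. □

**Definition 6** (Reproductive Loss, Center). *Let $L:\Theta\to[0,\infty]$ have image measure $V$ on $[0,\infty)$. Put*
$$P_t=e^{-tL}\pi/C_t,\qquad u_\theta=e^{L(\theta)}p_\theta .$$
*We call $L$ reproductive if, for all $t,t'\ge t_0$ and independent $\theta\sim P_t$, $\theta'\sim P_{t'}$, the random function*
$$u_\theta^{\,t/(t+t')}\,u_{\theta'}^{\,t'/(t+t')}$$
*has the same finite-dimensional distributions as $u_\theta$ under $P_{t+t'}$. A density $p$ is a center if $\theta\mapsto D(p\|p_\theta)$ is reproductive. We then write $P_t^p$ and $E_t^p$ for the associated measures and expectations.*

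The measures $P_t$ are mutually equivalent, with $E_tL=a_t$ and $E_te^L=r_t$. For jointly measurable random functions with integrable paths, the finite-dimensional distributions determine the joint law of the path in $L^1$ and finitely many of its values. We use this standard fact without further comment.

**Lemma III.4.** *Each $L_w$ is reproductive. Each reproductive $L$ equals $D(p\|p_\theta)$ almost everywhere for a unique center $p$, and $E_t\log u_\theta(x)=\log p(x)$ for almost every $x$. Consequently, for every density $q$,*
$$E_t^p\,D(q\|p_\theta)=D(q\|p)+a_t. \tag{3}$$

*Proof.* Take outcomes $y_i$ and positive rationals $c_i$ with $\sum c_i<1$. Extend $w$ to a sequence $w'$ whose empirical distribution gives weight $c_i$ to $y_i$ and the remaining weight to the empirical distribution of $w$. If $M(w')>0$, then $L_w-\sum c_i\log u_\theta(y_i)=L_{w'}-\psi$ for a constant $\psi$. Hence
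$$E_t\prod_i u_\theta(y_i)^{tc_i}=e^{t\psi}.$$
If $M(w')=0$, the left side vanishes for all $t$. In both cases these mixed moments of the vector $(u_\theta(y_i)^t)_i$ are multiplicative in $t$. Taken over all subsets of the coordinates, they determine its law, by uniqueness of Mellin transforms and inclusion–exclusion. So $L_w$ is reproductive.

Now let $L$ be reproductive and put $p(x)=\exp E_t\log u_\theta(x)$. The geometric mean of $j$ independent copies of $u_\theta$ has the law of $u_\theta$ under $P_{jt}$. It converges to $p$ by the strong law. Since it is dominated by the arithmetic mean, its expected $L^1$ distance from $p$ tends to zero. Thus $\int p\,d\lambda=\lim_j r_{jt}=1$, and $p$ lies in the topological support of the law of $u_\theta$.

We have $\int u_\theta\,d\lambda\ge1$. Reproductivity therefore gives $\int u_\theta^\epsilon u_{\theta'}^{1-\epsilon}\,d\lambda\ge1$ for almost every pair and all rational $\epsilon\in(0,1)$. Letting $u_{\theta'}\to p$ and then $\epsilon\to0$, we obtain $\int p\log(u_\theta/p)\,d\lambda\ge0$. This variable has mean zero by the definition of $p$, so it vanishes almost surely. That is, $D(p\|p_\theta)=L(\theta)$ where $L$ is finite. By Lemma III.3 the divergence is infinite almost everywhere else.

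Pinsker's inequality shows that $p_\theta\to p$ in $P_s$-probability as $s\to\infty$. Hence $p$ is unique and does not depend on $t$. Equation (3) follows from Fubini's theorem. □

For a center $p$, let $\mathcal B_s(p)$ be the set of centers $q$ with $D(p\|q)\le s$, and let $\mathcal B_\infty(p)$ be the union over finite $s$. By (3), $P_t^q\ll P_t^p$ whenever $q\in\mathcal B_\infty(p)$.

**Lemma III.5.** *Let $p$ be a center and $s<\infty$.*

*(i) The set $\mathcal B_s(p)$ is compact, with covering numbers bounded independently of $p$. On it, $q\mapsto P^q_t$ is continuous in total variation.*

*(ii) For almost every $\theta$, $p_\theta$ is a center.*

*(iii) If $q,q'\in\mathcal B_\infty(p)$ and $0<\epsilon<1$, then $q^{1-\epsilon}q'^{\,\epsilon}$ and $q1_{K_{q'}}$, after normalization, belong to $\mathcal B_\infty(p)$.*

*Proof.* (i) The set $\Theta_S=\{\theta:D(p\|p_\theta)\le S\}$ has finite measure $V[0,S]$. By (3), $P^q_t(\Theta_S)\ge1-(s+a_t)/S$ for all $q\in\mathcal B_s(p)$.

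Suppose that $q_j\in\mathcal B_s(p)$ and $q_j\to q$. Put $f_j=e^{-tD(q_j\|p_\theta)}$ and $f=e^{-tD(q\|p_\theta)}$. Lower semicontinuity of divergence gives $\limsup f_j\le f$. With $f_j\le1$ and the preceding tail bound, this yields $\int(f_j-f)_+\,d\pi\to0$. Since $\int f\,d\pi\le C_t=\int f_j\,d\pi$, we get $f_j\to f$ in $L^1(\pi)$ for each $t\ge t_0$. Both the image measure $V$ and reproductivity pass to this limit. So $\mathcal B_s(p)$ is closed and the stated map is continuous.

Given $\epsilon>0$, choose $t$ and $S$, depending only on $s$ and $\epsilon$, so that each $P_t^q$ gives mass at least $1/2$ to $\Theta_S\cap\{\|p_\theta-q\|_1<\epsilon/2\}$. This set has prior measure at least $C_t/2$. An $\epsilon$-separated subset of $\mathcal B_s(p)$ therefore has at most $2V[0,S]/C_t$ elements.

(ii) Let $w=zz$, of length $n$, and let $q_0$ be the center of $L_w$. Draw $\theta$ from the posterior $P_n^{q_0}$, which is equivalent to $\pi$, and draw $Y^j$ from $p_\theta$. Given $Y^j$, the law of $\theta$ is $P_{n+j}^{q_j}$, where $q_j$ is the center of $L_{wY^j}$. Thus $ED(q_j\|p_\theta)=a_{n+j}\to0$, and $ED(q_0\|q_j)\le a_n$ by (3). Almost surely, some subsequence of the $q_j$ converges to $p_\theta$ with bounded divergence from $q_0$. Now apply (i).

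(iii) Take independent $\theta\sim P_t^q$ and $\theta'\sim P_t^{q'}$. Both laws are absolutely continuous with respect to $P^p_t$. By reproductivity and (ii), the normalization of $p_\theta^{1-\epsilon}p_{\theta'}^\epsilon$ is almost surely a center. Its divergence from $p$ is at most $(1-\epsilon)D(p\|p_\theta)+\epsilon D(p\|p_{\theta'})$, which has bounded mean. Let $t\to\infty$ and apply (i). For the restriction, let $\epsilon\to0$. □

### B. Reduction to a truncated exponential family

Write $K_\theta$ for the support of $p_\theta$, and let $F_K=\{\theta:p_\theta>0\text{ a.e. on }K\}$. For a center $p$ and $q\in\mathcal B_\infty(p)$, define $\xi_q=\log(q/p)+D(p\|q)$ on $K_p$. This is a mean-zero element of $L^1(p)$. Let $\Xi_p$ be the set of all $\xi_q$, and let $H_p$ be its closed linear span.

**Lemma III.6.** *For every center $p$, the measure $P^p_t$ is equivalent to the restriction of $\pi$ to $F_{K_p}$. The set $\Xi_p$ is a convex open neighborhood of $0$ in $H_p$, and $\sup_p\dim H_p<\infty$.*

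*Proof.* Take an expert in $\mathcal B_\infty(p)$, and let $q\in\mathcal B_\infty(p)$ be its normalized restriction to $K_p$. Since overlap divergences are finite, $D(q\|p_\theta)<\infty$ throughout $F_{K_p}$. So $\pi|_{F_{K_p}}\ll P_t^q\ll P_t^p$, and the reverse relation is clear.

By Lemma III.5(iii), $\Xi_p$ is convex. For $\xi\in\Xi_p$, put $A(\xi)=\log\int pe^\xi\,d\lambda$. The same lemma shows that $p_\xi=pe^{\xi-A(\xi)}$ is a center, with $D(p\|p_\xi)=A(\xi)$. Compactness, with passage to almost everywhere convergent subsequences, gives the following property:

$(*)$ If $\xi_j\in\Xi_p$ converge to $\xi$ and $A(\xi_j)$ is bounded, then $\xi\in\Xi_p$, $A(\xi_j)\to A(\xi)$ and $p_{\xi_j}\to p_\xi$.

Near any $\xi\in\Xi_p$ we have $A\le A(\xi)+1$ on $\Xi_p$. Otherwise, moving along segments from $\xi$, we would find points converging to $\xi$ at which $A=A(\xi)+1$, contrary to $(*)$. So $\Xi_p$ coincides with its closure near each of its points.

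Suppose that $\Xi_p$ is not open in $H_p$. By the Bishop–Phelps theorem, a nonzero functional $\varphi$ on $H_p$ attains its maximum over $\Xi_p$ at some $\xi'\in\Xi_p$. By Lemma III.4, each $\xi\in\Xi_p$ is the mean of $\xi_{p_\theta}$ under $P_t^{p_\xi}$. This mean exists in $L^1(p)$ because $\|\xi_q\|\le2+2D(p\|q)$. Taking $\xi=\xi'$ shows that $\varphi(\xi_{p_\theta})=\varphi(\xi')$ almost surely. All the measures $P_t^{p_\xi}$ are equivalent, by the first assertion. Hence $\varphi$ is constant on $\Xi_p$, so $\varphi=0$, a contradiction.

Finally, consider a subspace of $H_p$ of finite dimension $j\ge1$. By $(*)$ and convexity, $A(\xi)+A(-\xi)$ increases continuously from $0$ to $\infty$ along each ray in $\Xi_p\cap(-\Xi_p)$. Its level set at $1$ is thus a symmetric $(j-1)$-sphere. On this sphere $p_{\pm\xi}\in\mathcal B_1(p)$ and $\int\sqrt{p_\xi p_{-\xi}}\,d\lambda=e^{-1/2}$, so $\|p_\xi-p_{-\xi}\|_1>1/2$. By the Lusternik–Schnirelmann theorem, $j$ closed balls of radius $1/4$ cannot cover $\mathcal B_1(p)$. Lemma III.5(i) now bounds $j$. □

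Fix a center $p_0$ for which $d=\dim H_{p_0}$ is maximal, and call its support $K_0$. From here on, $L$, $P_t$, $u_\theta$, $\mathcal B_s$ and "almost surely" refer to $p_0$. The elements of $H_{p_0}$ have exponential moments, so we can choose a basis $T=(T_1,\dots,T_d)$ that is orthonormal in $L^2(p_0)$.

For $q\in\mathcal B_\infty$, the function $u_q=e^{D(p_0\|q)}q$ equals $p_0e^{\beta_q\cdot T}$ on $K_0$, for a unique $\beta_q\in\mathbb R^d$. When $D(p_0\|q)$ is small, $|\beta_q|\le2\sqrt{D(p_0\|q)}$. We write $\beta_\theta$ for $\beta_{p_\theta}$.

**Lemma III.7.** *There are $s_0,\epsilon_0>0$, an extension of $T$ to $\mathcal X$, and a positive function $g$ equal to $p_0$ on $K_0$, such that the following hold for every $q\in\mathcal B_{s_0}$, with $K=K_q$.*

*(i) Almost everywhere on $K$ we have $u_q=ge^{\beta_q\cdot T}$, and $u_\theta=ge^{\beta_\theta\cdot T}$ for almost every $\theta\in F_K$.*

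*(ii) For $|\beta|\le\epsilon_0$, we have $Z_K(\beta):=\int_Kge^{\beta\cdot T}d\lambda\le e$, and $ge^{\beta\cdot T}1_K/Z_K(\beta)$ is a center.*

*Proof.* Take a small simplex centered at $0\in\mathbb R^d$. Place balls around its vertices so small that any choice of one point from each has a convex hull containing a fixed ball $\{|\beta|\le\epsilon_0\}$. Let $G_i$ be the event that $L\le1$ and $\beta_\theta$ lies in the $i$th ball.

Each $G_i$ has positive probability. Indeed, let $q$ be the center with support $K_0$ whose parameter is the $i$th vertex. Under $P_t^q$ we have $p_\theta\to q$ as $t\to\infty$, and $L\le1$ with probability at least $1/2$ by (3).

By Lemma III.5(i), if $s_0$ is small then $P_{t_0}(F_{K_q})$ is close to $1$ for all $q\in\mathcal B_{s_0}$. So, given $q,\tilde q\in\mathcal B_{s_0}$, we can choose $\theta_i\in G_i$ with $p_{\theta_i}\in\mathcal B_\infty(q)\cap\mathcal B_\infty(\tilde q)$. Define $g$ and $T$ on $K_q\cup K_{\tilde q}$ by solving
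$$\log u_{\theta_i}=\log g+\beta_{\theta_i}\cdot T,\qquad i=0,\dots,d .$$

On $K_q$, the functions $1,T_1,\dots,T_d$ belong to $H_q+\mathbb R$, and they are already linearly independent on $K_0$. By the maximality of $d$, they form a basis. For any $q'\in\mathcal B_\infty(q)\cap\mathcal B_\infty$, the function $\log u_{q'}-\log u_{\theta_0}$ is therefore affine in $T$ on $K_q$, with coefficients determined on $K_0$. Thus $u_{q'}=ge^{\beta_{q'}\cdot T}$ on $K_q$. With Lemma III.6, this proves (i).

It also shows that $g$ and $T$ on $K_q$ do not depend on the choice of the $\theta_i$. The definitions for different $q$ are thus compatible, and countably many of them cover the essential union of the $K_q$. Elsewhere set $g=1$ and $T=0$.

For (ii), take weighted geometric means of the $u_{\theta_i}$, restrict them to $K$, and use Hölder's inequality and Lemma III.5(iii). □

### C. The lattice of supports

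Let $\mathcal K=\{K_q:q\in\mathcal B_{s_0}\}$. By Lemma III.5(iii), this family is closed under intersection. Define
$$\mu(B)=\int_{B\setminus K_0}g\,d\lambda .$$
After decreasing $\epsilon_0$, the integrals $\int_Ke^{4\epsilon_0|T|}g\,d\lambda$ are bounded over $\mathcal K$. For small $s_0$, the Cauchy–Schwarz inequality gives
$$\mu(K_q)^2\le\int_{K_q}e^{\beta_q\cdot T}d\mu\int_{K_q}e^{-\beta_q\cdot T}d\mu\le e\,(e^{s_0}-1).$$
By decreasing $s_0$ we can thus make all the functions $\log Z_K$ uniformly close to $\log Z_{K_0}$, with three derivatives, on $\{|\beta|\le\epsilon_0\}$. Their Legendre transforms
$$\psi_K(\sigma)=\max_\beta\,[\sigma\cdot\beta-\log Z_K(\beta)]$$
then have uniformly bounded derivatives up to order three on a fixed ball around $0$. Call $h(K)=-\psi_K(0)=\min\log Z_K$ the *height* of $K$. The minimizer $\beta_K=\nabla\psi_K(0)$ satisfies $|\beta_K|\le2\sqrt{h(K)}$.

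If $q$ is the center in Lemma III.7(ii) under which $T$ has mean $\sigma$, then $D(q\|p_\theta)=\psi_K(\sigma)-\sigma\cdot\beta_\theta+L(\theta)$ on $F_K$. Hence, for small $\sigma$,
$$E_t\big[e^{t\sigma\cdot\beta_\theta};F_K\big]=e^{t\psi_K(\sigma)} . \tag{4}$$
The case $\sigma=0$ shows that $P_t(F_K)=e^{-th(K)}$ and that, given $F_K$, the variable $L-h(K)$ has the unconditional law of $L$. Also, for almost every $\theta\in F_K$ with $L\le s_0$,
$$\int_{K_\theta\setminus K}e^{\beta_\theta\cdot T}d\mu=e^L-Z_K(\beta_\theta)\le e^L-e^{h(K)} . \tag{5}$$

For an outcome $y$, let $F_y=\{\theta:p_\theta(y)>0\}$.

**Lemma III.8.** *If $F$ is a finite intersection of events $F_y$ and $F_K$, then $P_t(F)=e^{-th(F)}$ for some $h(F)\in[0,\infty]$. If $h(F)<s_0$, then $F=F_K$ almost surely for some $K\in\mathcal K$, and up to a null set*
$$K=\{x:F\subseteq F_x\text{ almost surely}\}. \tag{6}$$

*Proof.* A geometric mean of two functions has the positivity property that defines $F$ exactly when both functions do. So $P_{t+t'}(F)=P_t(F)P_{t'}(F)$, and the first claim follows by continuity in $t$.

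For the same reason, the loss equal to $L-h(F)$ on $F$ and to $\infty$ elsewhere is reproductive. (Its Laplace transform is $C_t$, so its image measure is $V$.) Its center $q$ has $D(p_0\|q)=h(F)$ by (3), and $F=F_{K_q}$ by Lemma III.6.

By Fubini's theorem, $K=K_q$ is contained in the right side of (6), which in turn is contained in $K_\theta$ for almost every $\theta\in F$, all up to null sets. Given $F$, the bound in (5) is arbitrarily small with positive probability. So the two sides of (6) differ by a null set. □

Call the sets (6) *closed*, and always use these exact versions. Write $h(y)=h(F_y)$, and let $[y]$ be the closed set associated with $F_y$. Let $K\vee K'$ be the closed set associated with $F_K\cap F_{K'}$. These are defined when the relevant height is below $s_0$. Note that $K\vee K'\supseteq K\cup K'$, and that $h(x)\le h(y)$ for $x\in[y]$.

We now estimate these objects at scale $1/t$, for large $t$. Put $\ell=\log^2t$. The notation $\tilde O$ hides powers of $\log t$, and *negligible* means smaller than every power of $1/t$. All estimates are uniform in the sets involved.

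By the exponential moment bound, $\{|T|>\ell\}$ contributes negligibly to $\int_K|T|^je^{\beta\cdot T}g\,d\lambda$ for $|\beta|\le\epsilon_0$ and fixed $j$. In particular, for $B\subseteq K\in\mathcal K$,
$$\mu(B)\le e^{\ell|\beta|}\int_Be^{\beta\cdot T}d\mu+\text{negligible}. \tag{7}$$

Suppose that $h(K)=\tilde O(1/t)$. Taking $\beta=\beta_K$ in (7) gives $\mu(K)=\tilde O(1/t)$. So at $\beta=0$, the function $Z_K$ and its first two derivatives are within $\tilde O(1/t)$ of those of $Z_{K_0}$. Since $Z_K(0)=1+\mu(K)$, strong convexity yields
$$\beta_K=\tilde O(t^{-1}),\qquad \nabla^2\psi_K(0)=I+\tilde O(t^{-1}),\qquad h(K)=\mu(K)+\tilde O(t^{-2}). \tag{8}$$
Writing $\Lambda=P_{t_0}$, it follows that
$$1-\Lambda(F_K)=t_0\,\mu(K)+\tilde O(t^{-2}). \tag{9}$$
We have $F_K\cup F_{K'}\subseteq F_{K\cap K'}$, so $\Lambda(F_K\cap F_{K'})\ge\Lambda(F_K)+\Lambda(F_{K'})-\Lambda(F_{K\cap K'})$. Combine this with (9) and $K\vee K'\supseteq K\cup K'$. For any fixed number of closed sets of height $\tilde O(1/t)$, we obtain
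$$h(K_1\vee\dots\vee K_j)=\mu(K_1\cup\dots\cup K_j)+\tilde O(t^{-2}). \tag{10}$$

**Lemma III.9.** *Let $K$ be closed with $h(K)\le\ell^{-3}$, and let $\tau\ge\sqrt t$. The set*
$$B=\{y\notin K:\ h(F_K\cap F_y)\le h(K)+1/\tau\}$$
*satisfies $\mu(B)\le O(a_\tau)+\text{negligible}$, and $\mu(B\cap\{|T|>\ell\})$ is negligible.*

*Proof.* Work under $P_\tau(\cdot\mid F_K)$. The event $\Omega=\{L\le h(K)+4a_\tau\}$ has probability at least $3/4$. For $y\in B$, the event $F_y$ has probability at least $1/e$, so $F_y\cap\Omega$ has probability at least $1/10$. Therefore $\mu(B')\le10\,E[\mu(B'\cap K_\theta);\Omega]$ for every $B'\subseteq B$. On $\Omega$ we have $\ell|\beta_\theta|\le1$. The two claims now follow from (5), (7) and the exponential moment bound. □

Put $\rho(s)=\mu\{y:h(y)\le s\}$. The lemma, with $K=K_0$, gives $\rho(\ell/t)=\tilde O(t^{-\eta})$. Fix $s_1\in(0,s_0)$ with $\rho(s_1)<\infty$, and define
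$$b_t=\int_{\{h(y)\le s_1\}}e^{-th(y)}\,d\mu(y).$$
The next lemma identifies $b_t$ as the regret per round due to the unknown support.

**Lemma III.10.** *We have*
$$r_t=1+\frac d{2t}+b_t+\tilde O(t^{-1-\eta}). \tag{11}$$
*Moreover, for every closed $K$ with $h(K)\le3(\log t)/t$,*
$$f_t(K):=\int_{\{h(y)\le\ell/t\}}e^{-t\mu([y]\setminus K)}\,d\mu(y)=b_t+\mu(K)+\tilde O(t^{-1-\eta}). \tag{12}$$

*Proof.* We start from
$$r_te^{h(K)}=E_t[e^L\mid F_K]=\int E_t[u_\theta(y)\mid F_K]\,d\lambda(y).$$
Since $P_t(F_K)\ge t^{-3}$, three parts of the right side are negligible.

- The part with $L>s_0$, because $E_t[e^L;L>s_0]\le e^{-(t-t_0)s_0}C_m/C_t$ is exponentially small.
- The part with $L\le s_0$ and $|T(y)|>\ell$, by the exponential moment bound.
- The part with $h(y)>\ell/t$, because reproductivity and the Cauchy–Schwarz inequality give
$$E_tu_\theta(y)=\big(E_{t/2}\sqrt{u_\theta(y)}\big)^2\le e^{-th(y)/2}\,E_{t/2}u_\theta(y).$$

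In the remaining part, $u_\theta(y)=g(y)e^{\beta_\theta\cdot T(y)}1_{F_y}$. In the expectation of this expression we may drop the restriction $L\le s_0$ again, by the Cauchy–Schwarz inequality and (4). With $W=\{h(y)\le\ell/t,\ |T(y)|\le\ell\}$, equation (4) then gives
$$r_te^{h(K)}=\int_W\exp\Big(th(K)+t\,\psi_{K\vee[y]}\big(T(y)/t\big)\Big)\,g(y)\,d\lambda(y)+\text{negligible}.$$

For $y\in K_0$, the exponent is $\beta_K\cdot T+|T|^2/(2t)+\tilde O(t^{-2})$ by (8). These outcomes contribute $1+d/(2t)+\tilde O(t^{-2})$.

For $y\notin K_0$, the exponent is $-t\mu([y]\setminus K)+\tilde O(1/t)$ by (8) and (10). By Lemma III.9, these outcomes contribute $f_t(K)+\tilde O(t^{-1-\eta})$.

The left side equals $r_t+\mu(K)+\tilde O(t^{-1-\eta})$. Also $f_t(K_0)=b_t+\tilde O(t^{-1-\eta})$ by (8). Taking $K=K_0$ proves (11), and subtracting (11) from the general case proves (12). □

### D. A differential inequality

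By (12), adding a piece of mass to a closed set increases $f_t$ by the same amount. The increase can only come from outcomes $x$ for which $[x]$ meets that piece. We sum this observation over disjoint pieces that nearly exhaust the outcomes of small height.

**Lemma III.11.** *Let $\gamma=\eta/4$. There is a constant $c$ such that, for large $t$,*
$$\frac{d}{dt}(tb_t)\le c\,\big(t^{-\gamma}b_{t/2}+a_{t^{1+\gamma}}+t^{-1-\gamma}\big).$$

*Proof.* Put $\tau=t^{1+\gamma}$. We grow a closed set $J$, starting from $K_0$. Let $s$ run upward through the multiples of $t^{-2}$ in $(0,3(\log t)/t]$. At stage $s$, as long as some $y$ satisfies
$$h(y)\le s\quad\text{and}\quad\mu([y]\setminus J)>\frac1{2\tau},$$
select it, record the piece $\Delta=[y]\setminus J$, and replace $J$ by $J\vee[y]$. Denote the selected outcomes by $y_j$ and their pieces by $\Delta_j$. The pieces are disjoint and have total mass at most $\rho(\ell/t)=\tilde O(t^{-\eta})$, so there are finitely many.

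*The pieces nearly exhaust each level set of $h$.* For any $y$ with $h(y)\le s$, both $F_J$ and $F_y$ are contained in $F_{J\cap[y]}$. Applying (9) to $J\cap[y]$ and to $[y]$ gives
$$\Lambda(F_J\setminus F_y)\le t_0\,\mu([y]\setminus J)+\tilde O(t^{-2}). \tag{13}$$
Summing over the selections made so far, and using $\mu(\Delta_j)>1/(2\tau)$, we get
$$1-e^{-t_0h(J)}\le t_0\big(1+\tilde O(t^{\gamma-1})\big)\sum_j\mu(\Delta_j).$$
So $h(J)=\tilde O(t^{-\eta})$ throughout, and all the joins are defined. Now (7), with $|\beta_J|=\tilde O(t^{-\eta/2})$, gives
$$\mu(J)\le(1+t^{-\gamma})\sum_j\mu(\Delta_j)+\text{negligible}.$$

At the end of stage $s$, inequality (13) shows that every $y$ with $h(y)\le s$ has $h(F_J\cap F_y)\le h(J)+1/\tau$. Lemma III.9 bounds the mass of those outside $J$. Hence
$$\rho(s)\le(1+t^{-\gamma})\sum_{j:\,h(y_j)\le s}\mu(\Delta_j)+O(a_\tau+t^{-2}).$$
We have $b_t=\int_0^\infty te^{-ts}\rho(\min(s,s_1))\,ds$, and the range beyond the last stage contributes $O(t^{-3})$. Rounding $s$ up to the grid costs a factor of at most $e^{1/t}$. Therefore
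$$b_t\le(1+2t^{-\gamma})\sum_je^{-th(y_j)}\mu(\Delta_j)+O(a_\tau+t^{-2}). \tag{14}$$

*Each piece contributes to $-tb_t'$.* Apply (12) to the closed sets $K=[y_j]$ and $K\setminus\Delta_j$, the latter being the intersection of $K$ with the then current $J$. Since $\mu(\Delta_j)>1/(2\tau)$,
$$f_t(K)-f_t(K\setminus\Delta_j)\ge(1-t^{-\gamma})\,\mu(\Delta_j).$$
At an outcome $x$, the difference of the two integrands is
$$e^{-t\mu([x]\setminus K)}\big(1-e^{-t\mu([x]\cap\Delta_j)}\big)\le e^{t\mu(K)}\,e^{-t\mu([x])}\;t\,\mu([x]\cap\Delta_j).$$
Divide by $e^{t\mu(K)}$ and sum over the disjoint pieces:
$$(1-t^{-\gamma})\sum_je^{-t\mu([y_j])}\mu(\Delta_j)\le\int_{\{h(x)\le\ell/t\}}t\mu([x])\,e^{-t\mu([x])}\,d\mu(x).$$
By (8), the right side is $-tb_t'+\tilde O(t^{-1-\eta})$. On the left, replacing $\mu([y_j])$ by $h(y_j)$ costs a factor $1+\tilde O(1/t)$. Together with (14), this gives
$$b_t\le\big(1+O(t^{-\gamma})\big)(-tb_t')+O(a_\tau+t^{-1-\gamma}).$$
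Finally, $0\le-tb_t'\le b_{t/2}$, because $ve^{-v}\le e^{-v/2}$ for $v\ge0$. □

We can now iterate. Suppose that $a_t=O(t^{-\nu})$ with $0<\nu\le1$, as holds for $\nu=\eta$. By (2) and (11), $b_t=O(t^{-\nu})$. Lemma III.11 then gives
$$(tb_t)'\le O\big(t^{-\nu(1+\gamma)}\big).$$
If $\nu(1+\gamma)<1$, integration yields $b_t=O(t^{-\nu(1+\gamma)})$, and $a_t$ obeys the same bound by (2) and (11). Decreasing the initial $\nu$ slightly if necessary to avoid equality, we reach $\nu(1+\gamma)>1$ after finitely many steps.

At that point the positive part of $(tb_t)'$ is integrable. Since $tb_t\ge0$, it converges to a finite limit $\kappa\ge0$. By (2) and (11),
$$n(R_n-R_{n-1})\to\frac d2+\kappa .$$
This proves the lower bound in Theorem III.1. It remains to show that $\kappa$ is an integer.

### E. The coefficient of $\log n$

Let $s\to0$, and let $K$ vary over closed sets with $h(K)/s\to v$. For fixed $c>0$, equations (10) and (12) with $t=c/s$ give
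$$\frac1s\int_{\{h(y)\le s_1\}}e^{-c\,(h(F_K\cap F_y)-h(K))/s}\,d\mu(y)\to v+\frac\kappa c .$$
The limit is the Laplace transform of an atom of mass $v$ at $0$ plus $\kappa$ times Lebesgue measure. By the continuity theorem, for each $\epsilon>0$ and uniformly over $h(K)\le(1-\epsilon)s$,
$$\mu\{y:h(F_K\cap F_y)\le s\}=h(K)+\kappa\,(s-h(K))+o(s). \tag{15}$$
In particular $\rho(s)=\kappa s+o(s)$, and the left side of (15) is $O(s)$ for every $K$.

Let $U_n(s)$ be the $\mu^n$-measure of the tuples with $h(F_{y_1}\cap\dots\cap F_{y_n})\le s$. Integrating (15) over the first $n-1$ entries and letting $\epsilon\to0$ gives, by induction,
$$U_n(s)=\kappa(\kappa+1)\cdots(\kappa+n-1)\,\frac{s^n}{n!}+o(s^n).$$

The relation $x\in[y]$ is a preorder on outcomes. Equivalent outcomes have equal heights, and each set $\{h=s'\}$ with $s'\le s$ has mass $o(s)$. So tuples with two equivalent entries contribute $o(s^n)$ to $U_n(s)$.

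Let $U_j^*(s)$ be the part of $U_j(s)$ coming from tuples of pairwise incomparable outcomes. A tuple with no equivalent entries splits uniquely into its $j$ maximal entries and $n-j$ others. The maximal entries determine its height $v$. The others lie in the union of the sets $[y]$ over the maximal entries $y$, which has mass $v+o(s)$ by (10). Thus
$$U_n(s)=\sum_{j=1}^n\binom nj\int_{[0,s]}v^{n-j}\,dU_j^*(v)+o(s^n).$$
By induction, $U_j^*(s)=c_js^j/j!+o(s^j)$ for constants $c_j\ge0$ satisfying
$$\kappa(\kappa+1)\cdots(\kappa+n-1)=\sum_{j=1}^n\binom nj\frac{(n-1)!}{(j-1)!}\,c_j .$$
The coefficients are the Lah numbers, which express rising factorials in terms of falling factorials [8]. The unique solution of this triangular system is therefore $c_j=\kappa(\kappa-1)\cdots(\kappa-j+1)$. If $\kappa$ were not an integer, $c_{\lceil\kappa\rceil+1}$ would be negative. So (a) holds with $k=d+2\kappa$, and Theorem III.1 is proved. □

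### F. Proof of Theorem III.2

By [11, Theorem III.1], the continuous functions $Q(y^j)=e^{-R_{m+j}}M(zy^j)$ are the densities of an infinite exchangeable sequence. Let $G$ be the random probability measure given by de Finetti's theorem.

For balls $B$ shrinking to a point $y$, continuity of $Q$ shows that $G(B)/\lambda(B)$ is Cauchy in every even moment. Its limit $q(y)$ satisfies
$$E\prod_iq(y_i)=Q(y^j)\quad\text{for every } y^j .$$
The process $q$ is continuous in mean square, so it has a jointly measurable version. The first two moments of $\int q\,d\lambda$ equal $1$, so $q$ is almost surely a density.

Take these random densities as experts. As prior, take the underlying probability measure weighted by $1\{q(z)>0\}/q(z)$. Then (1) holds with the original function $M$ and with $zz$ in place of $z$. Since $C_n$ is bounded, (1) also forces $L_w\ge0$ almost everywhere. Apart from this, the proof of Theorem III.1 used only the symmetry of $M$ and the identity $M(w^{(j)})=M(w)^j$. In particular, Subsection A applies.

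To apply the rest, we need the new experts to have finite overlap divergences. It suffices to show that almost all of them lie in the closure of the original model. By the proof of Lemma III.5(ii), we need only show this for the center $p$ of each $L_w$.

Let $w$ have length $n$, and choose original experts with $p_{\theta_i}(w)\to M(w)$. For each $j$, equation (1) gives
$$p_{\theta_i}(y)\le\frac{M(w^{(j)}y)}{p_{\theta_i}(w)^j}=\left(\frac{M(w)}{p_{\theta_i}(w)}\right)^jr_{jn+1}\,E^p_{jn}\,q(y).$$
As $i\to\infty$ and then $j\to\infty$, the right side converges to $p$ in $L^1$. So $\int(p_{\theta_i}-p)_+\,d\lambda\to0$, which means that $p_{\theta_i}\to p$. □

## IV. Examples

**Example IV.1** (Every logarithmic coefficient occurs). Let $\mathcal X$ consist of $\kappa\ge1$ disjoint half-lines. Let $p_\theta$ be uniform on the union of their initial segments of lengths $\theta_1,\dots,\theta_\kappa$, and put $S=\sum\theta_i$. Condition on one nonzero outcome. If $\hat\theta$ is the vector of sample maxima and $\hat S$ is its sum, then $M(x^n)=\hat S^{-n}$ and
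$$\int_{\theta\ge\hat\theta}S^{-n}\,\frac{d\theta}{S^\kappa}=\frac{\hat S^{-n}}{n(n+1)\cdots(n+\kappa-1)} .$$
So $S^{-\kappa}d\theta$ is an optimal prior, and $R_n=\kappa\log n+O(1)$. Adjoining $d$ independent Gaussian location coordinates with a flat prior adds $(d/2)\log n$. Together with the pure Gaussian models, these realize every $k$ in Theorem III.1(a).

**Example IV.2** (The exponent in the lower bound is attained). Take all step densities on $[0,1]$ with rational breakpoints and rational values in $[1/2,2]$, and let $z$ be empty. Then $M(x^n)=2^n$ for every sequence. SNML is the uniform i.i.d. process, the point mass at the uniform density is an optimal prior, and $R_n=n\log2$. The hypotheses of both theorems hold. So alternative (b) cannot be removed, and its exponent cannot be raised above $1$.

**Example IV.3** (Convex bodies). Take the uniform distributions on any Borel class of convex bodies in $[0,1]^N$, $N\ge2$, and let $z$ span a simplex of positive volume. The convex bodies in the cube have a Hausdorff $\epsilon$-net of logarithmic size $O(\epsilon^{-(N-1)/2})$ [6]. Each body containing $z$ lies in the $\epsilon$-neighborhood of a net element, whose volume is larger by a factor $1+O(\epsilon)$. Hence
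$$R_n=O\big(n\epsilon+\epsilon^{-(N-1)/2}\big),$$
which is $O(n^{(N-1)/(N+1)})$ for the best $\epsilon$. This rules out (b). Also $d=0$, since each density is constant on its support. So, however the class is chosen, it can have an optimal prior only if $R_n/\log n$ converges to an integer.

**Example IV.4** (The number of parameters need not be finite). For a positive integer $\theta$, let $p_\theta$ be uniform on the subgroup of $\mathbb Q/\mathbb Z$ of order $\theta$, and let $z=(0,0)$. The maximum likelihood estimate $\hat\theta$ is the least common denominator of the data, and
$$\sum_{\theta:\ \hat\theta\mid\theta}\theta^{-n}=\zeta(n)\,\hat\theta^{-n}.$$
So counting measure is an optimal prior, and $R_n=\log(\zeta(2)/\zeta(n))$ is bounded. The model has one free parameter for each prime, and its supports have infinite Vapnik–Chervonenkis dimension. Alternative (a) therefore cannot be strengthened to a bound on this dimension.

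## V. Discussion

For models with finite overlap divergences, Theorem III.1 answers the nonparametric question of [11] in the negative at every rate $n^\alpha$ with $0<\alpha<1$. It also excludes rates such as $\log^2n$, and logarithmic rates whose coefficient is not a multiple of $1/2$. In the logarithmic case the proof explains the coefficient: each exponential parameter contributes $1/2$, and the lattice of supports contributes an integer.

Two questions are left unresolved. First, finite overlap divergences are used only in the first paragraph of the proof of Lemma III.6, and we do not know whether the theorems hold without this condition. Second, alternative (b) holds along a subsequence and leaves room for rates such as $n/\log n$. We do not know whether an optimal prior and superlogarithmic regret together force $R_n\ge cn$ for some $c>0$.
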